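# The Size of the SNP Test for Equality of Two Densities: Sharp Limits on the Truncation Point and on Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the asymptotic size of the two-sample test of Kim (2007), which is computed from truncated SNP (semi-nonparametric) density estimates. We consider continuous, nonuniform densities on a compact interval that lie strictly above the SNP floor. The number of terms $K$ lies between $n^a$ and $n^{1-a}$ for some $a>0$, and smoothness $s$ is measured by the decay of Legendre coefficients. For $s>1/3$, the size is correct if and only if $K=o(\sqrt n)$. The exponent $1/3$ cannot be lowered. If $s<1/3$ and $K\le\sqrt n$, then for a Baire-generic density the test rejects the true null with probability tending to one along a subsequence. The proof constructs densities at which the population likelihood has a very large number of almost exactly tied maximizers.

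*Keywords:* SNP Density Estimator, Two-Sample Test, Pseudo-True Density, Size Distortion

*JEL Classification:* C12, C14

## 1 Introduction

The SNP estimator of Gallant and Nychka (1987) fits a squared polynomial times a normal density by maximum likelihood, with a small multiple of the normal density added as a floor. Its $L_1$ and Hellinger rates are due to Fenton and Gallant (1996) and Coppejans and Gallant (2002). Kim (2007) restricts the estimator to a compact interval and uses it to test whether two samples have the same density. His statistic is a symmetric Kullback–Leibler divergence with the alternating weights of Robinson (1991). The conditions for its normal limit, in his Lemma 3.2, ask for $K$ of order $n^a$ with $a<1/4$ and for at least $\max\{1/(2a),\,2+1/(4a)\}$ derivatives.

We ask how far these conditions can be relaxed. One might expect that no smoothness is needed, because under the null the two estimates should have the same approximation error. This expectation is false. For continuous, nonuniform densities strictly above the floor and $n^a\le K\le n^{1-a}$, we prove two results on the Legendre–Sobolev scale defined in Section 2.

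- With smoothness $s>1/3$, the test has its nominal asymptotic size exactly when $K=o(\sqrt n)$.
- With $s<1/3$ and $K\le\sqrt n$, the largest null rejection probability over any nonempty open set of densities tends to one, however small $a$ is. The worst-case order of the statistic is $K^{(1-3s)/2+o(1)}$.

The failure comes from squaring the polynomial. A small oscillation of the density, at the highest frequency available to the sieve, can make it profitable for the polynomial to cross zero. We tune the oscillation so that crossing and not crossing are equally good, and we make many such ties practically independent of each other. Each sample then breaks the ties in its own favor, and the test reads this as a difference between populations.

The harm done by multiple optimizers is known in other settings. Mendelson (2008) and Lecué and Mendelson (2010) derive lower bounds for empirical risk minimization from it, the latter in terms of the Gaussian width of the set of optimizers. Janson, Fithian, and Hastie (2015) show that projection on a nonconvex set can have unbounded effective degrees of freedom. Our passage from ties to a large statistic follows the same principle. Those results, however, do not say how many ties a given sieve can have at a density of given smoothness, and that is what decides the size of the test. The second-order theories of Hong and White (2005) and Marsh (2005) use kernels and exponential series, for which the pseudo-true density is unique. We know of no earlier necessary conditions for the SNP test, and of no weakening of Kim's sufficient ones.

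Section 2 defines the estimator and the test. Section 3 states the theorems and derives them from four lemmas. Section 4 concludes, and the Appendix proves the lemmas.

## 2 SNP Density Estimator and the Test Statistic

Map the support affinely onto $[-1,1]$. Let $\varphi$ be the truncated normal density in this coordinate and $\mu$ its law. Fix $\epsilon\in(0,1)$, and let $\mathcal P_K$ be the polynomials of degree less than $K$. With location and scale fixed, as in Kim (2007), the truncated Hermite sieve consists of the densities

$$f_u=(u^2+\epsilon)\varphi,\qquad u\in\mathcal U_K=\Big\{u\in\mathcal P_K:\int(u^2+\epsilon)\,d\mu=1\Big\}.$$

Let $\hat u_x,\hat u_y$ be global likelihood maximizers for the samples $\{x_i\}_{i=1}^n$ and $\{y_i\}_{i=1}^n$. They are chosen by a measurable rule that ignores the order of the observations. Put $\hat f=f_{\hat u_x}$ and $\hat g=f_{\hat u_y}$.

Fix $\gamma>0$. Let $c_i=1+\gamma(-1)^{i+1}$ and $n_\gamma=\sum_{i\le n}c_i$. Kim's statistic is $\hat\tau=\sqrt n\,\hat I_\gamma/(2\gamma\hat\Sigma^{1/2})$, where

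$$\hat I_\gamma=\frac1{n_\gamma-1}\sum_{i=1}^{n-1}c_i\Big[\ln\hat f(x_i)-\ln\hat g(x_{i+1})+\ln\hat g(y_i)-\ln\hat f(y_{i+1})\Big].$$

Here $\hat\Sigma$ is twice the pooled sample variance of $\ln\hat f$, or of $\ln\hat g$, or the average of these two. Kim also trims observations at which an estimate is below a vanishing threshold. Since $f_u\ge\epsilon\varphi$, nothing is trimmed for large $n$. The level $\alpha$ test rejects when $\hat\tau>z_\alpha=\Phi^{-1}(1-\alpha)$.

For a function $h$ with orthonormal Legendre coefficients $h_j$, and for $0<s\le1$, put

$$\|h\|_{(s)}^2=\sum_{j\ge0}(1+j)^{2s}h_j^2.$$

Let $\mathcal H_s$ be the set of continuous $h>0$ with $\int(h^2+\epsilon)d\mu=1$ and $\|h\|_{(s)}<\infty$. It carries the metric of the norm $\|\cdot\|_\infty+\|\cdot\|_{(s)}$. Its members have $L_2$ sieve approximation error $O(K^{-s})$. By Jackson's theorem, every density $f>\epsilon\varphi$ that is Hölder of order greater than $s$ equals $f_h$ for some $h\in\mathcal H_s$.

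**Assumption 2.1** *The two samples are independent and i.i.d. from the same nonuniform density $f_h$, with $h\in\mathcal H_s$.*

**Assumption 2.2** *$K=K(n)$ is nonrandom, and $n^a\le K\le n^{1-a}$ for some $a>0$ and all large $n$.*

The uniform density is excluded because $\Sigma=2\operatorname{Var}\ln f_h(x_1)$ must be positive.

## 3 Asymptotic Size of the Test

### 3.1 Main Results

**Theorem 3.1** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) If $K/\sqrt n\not\to0$, then $\limsup_n\Pr(\hat\tau>z_\alpha)>\alpha$.*

*(ii) If $K/\sqrt n\to0$ and $s>1/3$, then $\hat\tau\to_dN(0,1)$.*

*(iii) If $K\le\sqrt n$ and $s\le1/3$, then $\hat\tau=O_p(K^{(1-3s)/2}\ln^2n)$.*

The threshold in (ii) and the exponent in (iii) are both sharp.

**Theorem 3.2** *Suppose Assumption 2.2 holds with $K\le\sqrt n$. Let $0<s<1/3$ and $0<\rho<(1-3s)/2$. Write $\Pr_h$ for probability when both samples come from $f_h$.*

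*(i) Every nonempty open subset of $\mathcal H_s$ contains a sequence $h^{(n)}$ with $\Pr_{h^{(n)}}(\hat\tau>K^\rho)\to1$.*

*(ii) For all $h$ in a dense $G_\delta$ subset of $\mathcal H_s$, $\limsup_n\Pr_h(\hat\tau>K^\rho)=1$.*

In particular, the test fails at fixed continuous densities that are arbitrarily close, uniformly, to the truncated normal.

### 3.2 Derivation of the Results

Let $P$ be the law with density $f_h$, and let $P_x,P_y$ be the empirical measures. Put $\nu_x=P_x-P$ and $\nu_y=P_y-P$. The letters $c,C$ denote positive constants that may change from line to line. Define

$$\ell(y)=\ln(y^2+\epsilon),\qquad L_u=\ell(u)-\ell(h),\qquad \hat J=(P_x-P_y)\ln(\hat f/\hat g).$$

Each estimate maximizes its own likelihood. Hence $\hat J\ge0$, and

$$\nu_xL_{\hat u_x}\ge P_xL_u-\max_{v\in\mathcal U_K}PL_v\qquad\text{for all }u\in\mathcal U_K.\tag{1}$$

**Lemma 3.1** *Suppose Assumptions 2.1 and 2.2 hold. The function $h$ may depend on $n$, provided that $c\le h\le C$, $\|h\|_{(s)}\le C$ and $\Sigma\ge c$. Put $r=K^{-s}+\sqrt{K/n}\,\ln^2n$. Then $\big\||\hat u_x|-h\big\|_2\le Cr$ with probability tending to one, and*

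$$\sqrt n\hat J=\sqrt n\,\nu_xL_{\hat u_x}+\sqrt n\,\nu_yL_{\hat u_y}+o_p(1),\tag{2}$$

$$\hat\tau=(1+o_p(1))\Big(Z_n+\frac{\sqrt n\hat J}{2\gamma\sqrt\Sigma}\Big)+o_p(1),\tag{3}$$

*where $\sup_t|\Pr(Z_n\le t\mid\hat J)-\Phi(t)|=o_p(1)$.*

The size is therefore determined by $\sqrt n\hat J$. In the next two lemmas $h$ is fixed.

**Lemma 3.2** *Under Assumptions 2.1 and 2.2 with $K\le\sqrt n$,*

$$\sqrt n\hat J=O_p\big(K/\sqrt n+K^{(1-3s)/2}\ln^2n\big)+o_p(1).$$

**Lemma 3.3** *Under Assumptions 2.1 and 2.2 with $K/\sqrt n\not\to0$, there is $c>0$ such that $\Pr(\sqrt n\hat J>c)>c$ for infinitely many $n$.*

**Proof of Theorem 3.1.** Parts (ii) and (iii) follow from (3) and Lemma 3.2. By (3), the rejection probability is

$$E\big[1-\Phi\big(z_\alpha-\sqrt n\hat J/(2\gamma\sqrt\Sigma)\big)\big]+o(1).$$

Since $\hat J\ge0$, Lemma 3.3 gives (i). ∎

The last lemma is the main construction.

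**Lemma 3.4** *Let $0<s<1/3$, $0<d<1/2$ and $A\ge1$. Let $h^0\in\mathcal H_s$ be $C^\infty$ and constant near $x=1$, and let $O$ be a neighborhood of $h^0$. For every large $K$ there exist $h\in O$, an integer $m\ge cK^{1-s-d}/\ln K$, functions $\bar L,\Delta_1,\dots,\Delta_m$ bounded by $C$, and polynomials $u_z\in\mathcal U_K$ indexed by $z\in\{-1,1\}^m$, such that:*

*(i) the $\Delta_i$ are carried by disjoint sets, and $\operatorname{Var}_P\Delta_i\ge cK^{-1-s}$;*

*(ii) $\|L_{u_z}-\bar L-\sum_iz_i\Delta_i\|_\infty\le CK^{-A}$ for all $z$;*

*(iii) $PL_{u_z}\ge\max_{v\in\mathcal U_K}PL_v-CK^{-A}$ for all $z$.*

**Proof of Theorem 3.2.** The functions $h^0$ allowed in Lemma 3.4 are dense in $\mathcal H_s$. Indeed, the second-order Cesàro means of the Legendre series of a continuous function converge to it uniformly (Fejér, 1909), and on $\mathcal H_s$ they also converge in $\|\cdot\|_{(s)}$. A polynomial can be made constant near $1$ by a smooth change that is small in $H^1$, hence in both norms. It can then be renormalized.

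Each $f_{h^0}$ is nonuniform, so Lemma 3.1 applies to sequences in a small neighborhood $O$ of $h^0$. Apply Lemma 3.4 with $d<(1-3s)/2-\rho$ and $A=1/a$. Taking $z_i=\operatorname{sgn}\nu_x\Delta_i$ in (1) gives

$$\sqrt n\,\nu_xL_{\hat u_x}\ge\sqrt n\,\nu_x\bar L+\sum_{i\le m}|\sqrt n\,\nu_x\Delta_i|-o(1).$$

The first term is $O_p(1)$. Put $v_i=\operatorname{Var}_P\Delta_i$. Since $nv_i\ge c$, the fourth moment of $\sqrt n\,\nu_x\Delta_i$ is at most $3v_i^2+Cv_i/n\le Cv_i^2$. Hölder's inequality gives $E|\sqrt n\,\nu_x\Delta_i|\ge c\sqrt{v_i}$. The sum therefore has mean at least $cK^{(1-3s)/2-d}/\ln K$.

Changing one observation changes the sum by at most $C/\sqrt n$, so its variance is bounded by the Efron–Stein inequality. The same holds for the second sample. Now (2) and (3) prove (i).

For fixed $n$, the probability $\Pr_h(\hat\tau>K^\rho)$ is continuous in $h$. The sets

$$\bigcup_{n\ge j}\big\{h:\Pr\nolimits_h(\hat\tau>K^\rho)>1-1/j\big\},\qquad j\ge1,$$

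are thus open, and they are dense by (i). The space $\mathcal H_s$ is relatively open in a closed subset of a Banach space, so Baire's theorem gives (ii). ∎

## 4 Conclusion

For continuous, nonuniform densities above the floor and $K$ as in Assumption 2.2, the SNP test is valid whenever $K=o(\sqrt n)$ and $s>1/3$. Neither exponent can be improved. Below the smoothness threshold, the approximation errors of the two estimates need not cancel, because the samples may select different near-maximizers of the population likelihood.

We have not settled the case $s=1/3$. The counterexamples use oscillations near an endpoint and are sharp on the scale $\mathcal H_s$. For Hölder classes, our results show that any exponent above $1/3$ suffices, but not that this is necessary.

## Appendix

Write $\|\cdot\|$ for the Lebesgue $L_2$ norm. On $[-1,1]$ it is equivalent to the norms of $L_2(\mu)$ and $L_2(P)$. All derivatives of $\ell$ are bounded.

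We use the classical bound $\|u\|_\infty\le CK\|u\|$ on $\mathcal P_K$. Its order is attained at the endpoints, so the $O(\sqrt K)$ bound stated in Lemma B.1 of Kim (2007) is not available.

Fix a real Schwartz function $\mathsf k$ whose Fourier transform equals one on $[-2,2]$. For smooth $\psi$ with Legendre coefficients $\psi_j$, put

$$\|\psi\|_*^2=\int_{-1}^1\big[\psi^2+K^{-2}(1-x^2)\psi'^2\big]dx=\sum_j\Big(1+\frac{j(j+1)}{K^2}\Big)\psi_j^2.$$

It follows that

$$\|u\|_*\le\sqrt2\,\|u\|\quad(u\in\mathcal P_K),\qquad\|\psi\|_{(s)}\le CK^s\|\psi\|_*.\tag{4}$$

### A Proof of Lemma 3.1

Let $F=h^2+\epsilon$. For $u\in\mathcal U_K$ we have $-PL_u=\int[u^2+\epsilon-F-FL_u]\,d\mu$, and the integrand is comparable to $(|u|-h)^2$. Thus

$$-PL_u\asymp\big\||u|-h\big\|^2,\qquad|L_u|\le C\min\big\{\ln n,\ \big||u|-h\big|\big\}.\tag{5}$$

The set $\mathcal U_K$ has an $n^{-2}$-net in the uniform norm with log-cardinality at most $CK\ln n$. Apply Bernstein's inequality on this net. With probability tending to one,

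$$|\nu L_u|+|\nu L_u^2|\le C(r\|L_u\|+r^2)\qquad\text{for all }u\in\mathcal U_K,\ \nu\in\{\nu_x,\nu_y\}.$$

The normalized Legendre partial sum $u^\circ\in\mathcal U_K$ of $h$ satisfies $\|u^\circ-h\|\le Cr$. From $P_xL_{\hat u_x}\ge P_xL_{u^\circ}$ and (5) we obtain

$$\big\||\hat u_x|-h\big\|^2+(P+P_x+P_y)L_{\hat u_x}^2\le Cr^2\to0.\tag{6}$$

The same holds for $\hat u_y$.

Next, $\hat J=(\nu_x-\nu_y)(L_{\hat u_x}-L_{\hat u_y})$. By independence and (6), the cross terms $\nu_yL_{\hat u_x}$ and $\nu_xL_{\hat u_y}$ are $o_p(n^{-1/2})$. This proves (2).

Let $G=\ln\hat f+\ln\hat g$. Rearranging the sum in $\hat I_\gamma$ gives $(n_\gamma-1)\hat I_\gamma=n\hat J+\gamma S_n+O(\ln n)$, where

$$S_n=\sum_{i\le n/2}\big[G(x_{2i-1})-G(x_{2i})\big]+\sum_{i\le n/2}\big[G(y_{2i-1})-G(y_{2i})\big].$$

Condition on all the unordered pairs $\{x_{2i-1},x_{2i}\}$ and $\{y_{2i-1},y_{2i}\}$, and on any unpaired observations. This fixes $G$ and $\hat J$, and $S_n$ becomes a sum of independent random signs with coefficients $O(\ln n)$.

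By (6) and Chebyshev's inequality, the conditional variance of $S_n$ is $n(4\Sigma+o_p(1))$, and $\hat\Sigma=\Sigma+o_p(1)$. The Berry–Esseen theorem gives (3) with $Z_n=S_n/(2\sqrt{n\Sigma})$. ∎

### B Proof of Lemma 3.2

By (2) it suffices to bound $\nu_xL_{\hat u_x}$. The idea is that the likelihood is strongly concave once the polynomial has been specified on a few short intervals.

Let $l_j$ be the orthonormal Legendre polynomials, and put

$$\mathcal D^2=\sum_j\frac{(\nu_xl_j)^2}{1+j(j+1)/K^2}.$$

Then $E\mathcal D^2\le CK/n$, and $|\nu_x\psi|\le\mathcal D\|\psi\|_*$ for smooth $\psi$. Fix a large $B$ and put $d_n=B\sqrt{K/n}$. We may restrict attention to the set $\mathcal S$ of samples for which $\mathcal D\le d_n$ and $u=\hat u_x$ satisfies $\||u|-h\|\le Cr$.

*Step 1: the first-order condition.* For some multiplier $\lambda$,

$$\int[2\lambda u-F\ell'(u)]\,v\,d\mu=\nu_x[\ell'(u)v]\qquad(v\in\mathcal P_K).\tag{7}$$

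Taking $v=u$ gives $\lambda(1-\epsilon)=1-\epsilon P_x(u^2+\epsilon)^{-1}$. Hence $\lambda=1+O(r+d_n)$.

At $\lambda=1$ and $|y|=h$ we have $2\lambda-F\ell''(y)=4h^2/F$. Choose $\kappa<\min h$ so that $2\lambda-F\ell''(y)\ge c$ whenever $|\lambda-1|\le\kappa$ and $||y|-h|\le\kappa$.

*Step 2: bad cells.* Put $x=\cos\theta$ and divide $[0,\pi]$ into $K$ equal cells. Apply Cauchy–Schwarz where $\sin\theta\ge K^{-2}$, and use $|u|\le CK$ elsewhere. This gives

$$\int_0^\pi\big||u|-h\big|\,d\theta\le Cr\sqrt{\ln n}.\tag{8}$$

As a periodic function of $\theta$, $u$ satisfies $u=\mathsf k_K*u$ with $\mathsf k_K=K\mathsf k(K\cdot)$. Write $u=u_1+u_2$, where $u_1$ is $u$ clipped at $\pm\max h$. Then $|u_2|\le||u|-h|$, and

$$|\mathsf k_K'*u_1|\le C_1K,\qquad\sum_{\text{cells }I}\sup_I|\mathsf k_K'*u_2|\le CK^2\int_0^\pi|u_2|\,d\theta.$$

Call a cell *good* if $|\partial_\theta u|\le2C_1K$ and $||u|-h|\le\kappa$ throughout it, and *bad* otherwise. By (8), the derivative condition fails in at most $CKr\sqrt{\ln n}$ cells. In any other bad cell, $||u|-h|>\kappa/2$ on an interval of length $c/K$, because $h$ is uniformly continuous. So (8) bounds the total number of bad cells by $CKr\sqrt{\ln n}$.

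*Step 3: types.* We have $|\partial_\theta^iu|\le CK^{i+1}$ for all $i$. Rounding the first $O(\ln n)$ Taylor coefficients therefore gives, on each cell, a uniform $n^{-8}$-net of $\mathcal U_K$ with log-cardinality at most $C\ln^2n$. The *type* of a sample in $\mathcal S$ records:

- the bad cells, and a nearest net point on each;
- the sign of $u$ on each run of consecutive good cells;
- $\lambda$ rounded to a multiple of $n^{-8}$.

There are at most $e^H$ types, where $H=CKr\ln^3n$.

For each type that occurs, fix one sample in $\mathcal S$ of that type. Denote its estimate by $\tilde u$ and its centered empirical measure by $\tilde\nu$. For any sample of the same type, put $v=u-\tilde u$.

On bad cells $|v|\le2n^{-8}$. On good cells $u$ and $\tilde u$ have the same sign, and their $\theta$-derivatives are $O(K)$. By (4),

$$\|\ell'(u)v\|_*+\|\ell'(\tilde u)v\|_*+\|L_u-L_{\tilde u}\|_*\le C\|v\|+Cn^{-6}.$$

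Subtracting the two versions of (7) and using Step 1 gives $c\|v\|^2\le Cd_n\|v\|+Cn^{-6}$. Thus $\|v\|\le Cd_n$, and $|\nu_x(L_u-L_{\tilde u})|\le Cd_n^2$.

The representatives $\tilde u$ are nonrandom and satisfy $\|L_{\tilde u}\|\le Cr$. By Bernstein's inequality,

$$\max_{\tilde u}\sqrt n\,|\nu_xL_{\tilde u}|=O_p\big(r\sqrt H+H\ln n/\sqrt n\big).$$

For $n^a\le K\le\sqrt n$, this is $O_p(K^{(1-3s)/2}\ln^2n)+o_p(1)$. Finally, $\sqrt n\,d_n^2=B^2K/\sqrt n$. ∎

### C Proof of Lemma 3.3

Pass to a subsequence on which $K\ge K'=\lfloor c\sqrt n\rfloor$. Let $u^*$ maximize $PL_u$ on $\mathcal U_K$. By (5), $\||u^*|-h\|\to0$. Hence $\nu_xL_{u^*}$ and $\nu_yL_{u^*}$ are $o_p(n^{-1/2})$.

Let $(e_j)$ be an $L_2(\mu)$-orthonormal basis of the polynomials in $\mathcal P_{K'}$ that are orthogonal to $u^*$. Define the vector function $Y=\ell'(u^*)(e_j)_j$. The first-order condition for $u^*$ gives $PY=0$, and $PYY^\top\le CI$.

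The function $\Gamma=\sum_je_j^2$ satisfies $\Gamma\le CK'^2\le Cn$ and $\int\Gamma\,d\mu\le K'$. The corresponding sum for all of $\mathcal P_{K'}$ equals $\max_v v(x)^2/\int v^2d\mu$. This is at least $cK'$ everywhere, by comparison with the cosine basis, since $d\mu\le C\,d\theta$. At most one basis function has been removed, and $|\ell'(u^*)|\ge c$ outside a set of vanishing measure. Therefore $P|Y|^2\asymp K'$.

Put $\bar Y=P_xY$ and $v=\sum_j\bar Y_je_j$. Direct expansion gives

$$E|\bar Y|^2\asymp\frac{K'}n,\qquad E|\bar Y|^4\le\frac{3(P|Y|^2)^2}{n^2}+\frac{P|Y|^4}{n^3}\le C\Big(\frac{K'}n\Big)^2,$$

$$EP_xv^2\le C\int\Big(\frac\Gamma n+\frac{\Gamma^2}{n^2}\Big)d\mu\le\frac{CK'}n.$$

By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have both $|\bar Y|^2\ge cK'/n$ and $P_xv^2\le CK'/n$.

On this event take $u=(u^*+tv)\{1+t^2|\bar Y|^2/(1-\epsilon)\}^{-1/2}\in\mathcal U_K$. For a small constant $t>0$,

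$$P_x(L_u-L_{u^*})\ge t|\bar Y|^2-Ct^2(P_xv^2+|\bar Y|^2)\ge cK'/n.$$

Apply (1) with $u$ for the first sample and with $u^*$ for the second. The claim follows from (2). ∎

### D A Tie on the Real Line

After rescaling the angle $\theta$, polynomials become band-limited functions. We first construct one tie for such functions.

Let $\mathcal B$ be the bounded real functions on $\mathbb R$ with Fourier spectrum in $[-1,1]$. Let $PW=\mathcal B\cap L_2$, and let $\Pi$ be the orthogonal projection onto $PW$, which is convolution with $\sin t/(\pi t)$. Put $\sigma_+=1$ and $\sigma_-=\operatorname{sgn}$. Fix $S\in\mathcal B$ with $S(\pm\infty)=\pm1$ and $S'$ Schwartz. Define

$$c_0=\sqrt{1-\epsilon},\qquad W_q(y)=y^2+\epsilon-1-(1+q)\ell(y),\qquad W=W_0.$$

Primes on $W_q$ denote derivatives in $y$. We have

$$W(y)\asymp(|y|-c_0)^2,\qquad|\ell|\le C\sqrt W,\qquad W''(\pm c_0)=4c_0^2,\qquad\ell'(\pm c_0)=\pm2c_0.$$

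Consequently, for $q\in L_2$ and any interval $I$,

$$\int_IW_q(u)\ge\tfrac12\int_IW(u)-C\|q\|^2.\tag{9}$$

Let $\mathcal E=\{u\in\mathcal B:\int W(u)<\infty\}$ and $E_q(u)=\int W_q(u)$. From $u=\mathsf k*u$ we get $\|u\|_\infty+\|u'\|_\infty\le C(1+E_0(u)^{1/2})$. This has three consequences.

- Each $u\in\mathcal E$ tends to $c_0$ or $-c_0$ at each end of the line. We call $u$ *kinked* if the two limits differ.
- If $E_0(u)$ is small, then $u$ is uniformly close to $c_0$ or to $-c_0$.
- $E_q$ attains its minimum on $\mathcal E$, by (9), local uniform compactness and Fatou's lemma.

We call $u$ *nondegenerate* for $q$ if $\int W_q''(u)v^2\ge c\|v\|^2$ for all $v\in PW$.

**Lemma D.1** *For every $\eta>0$ there is a continuous $q^*\in L_2$, vanishing at infinity and with $|q^*|\le\eta$, such that $E_{q^*}$ has exactly four minimizers $\pm u_+^*,\pm u_-^*$. They are nondegenerate, $u_+^*>0$, and $u_\pm^*-c_0\sigma_\pm\in L_2$.*

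**Proof.** *Step 1: profiles.* We use an elementary form of the concentration-compactness method of Lions (1984). Suppose $E_0(u_i)\le C$, and fix $\kappa\in(0,c_0)$. Each point where $||u_i|-c_0|\ge\kappa$ contributes a fixed amount to $E_0(u_i)$ within unit distance.

Along a subsequence, all such points therefore lie within bounded distance of finitely many centers $t_i^0=0,t_i^1,\dots,t_i^p$, whose mutual distances diverge. Moreover $u_i(t_i^j+\cdot)\to U_j\in\mathcal E$ locally uniformly, with $E_0(U_j)>0$ for $j\ge1$. We call the $U_j$ *profiles*.

Let $\sigma_i$ be the $\pm1$-valued step function that jumps exactly at the centers of kinked profiles and has the sign of $u_i$ far from the centers. Then $v_i=u_i-c_0\sigma_i$ is bounded in $L_2$.

If the $u_i$ are kinked, then so is some profile. By Fatou's lemma, $E_0$ thus attains its minimum $e_*>0$ over kinked functions. Let $U$ be a minimizer with $U(+\infty)=c_0$.

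*Step 2: making the kink unique.* Following a device of Mendelson (2008), we move the target toward this minimizer. Put $q^0=\tau(U^2-c_0^2)$ with $\tau>0$ small. Then

$$E_{q^0}=(1-\tau)E_0+\tau\mathcal K+C_\tau,\qquad\mathcal K(u)=\int\Big[u^2-U^2-(U^2+\epsilon)\ln\frac{u^2+\epsilon}{U^2+\epsilon}\Big],$$

where $C_\tau$ is a real constant. The functional $\mathcal K$ is nonnegative and vanishes only at $\pm U$. So $\pm U$ are the only minimizers of $E_{q^0}$ among kinked functions, with value $m_-=(1-\tau)e_*+C_\tau$.

The second variation at $U$ is at least $4\tau\int U^2v^2/(U^2+\epsilon)$, which is positive for $v\ne0$. Its operator on $PW$ is $4c_0^2I$ plus a compact operator. Hence $U$ is nondegenerate for $q^0$.

The infimum $m_+$ over unkinked functions lies between $C_\tau$ and $C_\tau+\tau\mathcal K(c_0)$. For small $\tau$, therefore,

$$m_+<m_-<m_++e_*.\tag{10}$$

Any unkinked function attaining $m_+$ has $E_0=O(\tau)$.

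Let $\mathcal N_+$ be a closed uniform ball in $\mathcal E$ about $c_0$, of radius less than $c_0$, on which $W_q''\ge2c_0^2$ for all uniformly small $q$. Fix $\tau$ so small that $q^0$ lies well within this range of $q$, that $|q^0|\le\eta/2$, and that (10) holds. We also require every unkinked function attaining $m_+$ to lie, up to sign, in the ball of half the radius.

Let $\mathcal N_-$ be a small closed uniform ball in $\mathcal E$ about $U$. For $q$ uniformly close to $q^0$, all points of the convex sets $\mathcal N_\pm$ are nondegenerate. Each set then contains at most one minimizer of $E_q$.

*Step 3: a perturbation that favors the kink.* Fix a nonzero $\beta\ge0$ in $C_c^\infty(1,2)$, and put

$$p_T(t)=T^{-1/2}\big[\beta(t/T)\cos t+\beta(-t/T)\sin t\big].$$

For a $\pm1$-valued step function $\varsigma$, as $T\to\infty$,

$$\big\|\Pi[\varsigma(\cdot/T)p_T]\big\|^2\to I(\varsigma)=\frac{\|\beta\|^2}2-\frac1{2\pi}\iint\frac{\varsigma(x)\varsigma(-x')\beta(x)\beta(x')}{x+x'}\,dx\,dx'.\tag{11}$$

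To see this, note that each of the two terms of $\varsigma(\cdot/T)p_T$ has a real envelope. In the limit, half of its spectral mass lies in $[-1,1]$. The cross term follows from the Riemann–Lebesgue lemma, because $\sin(t-t')\cos t\sin t'$ has mean $-1/4$.

Put $I_\pm=I(\sigma_\pm)$. Then $I_->I_+$, and $I_-$ is the maximum of $I$. Define

$$m(b)=\min\big\{m_+-b^2I_+/2,\ m_--b^2I_-/2\big\}.$$

The first entry is strictly smaller at $b=0$. Choose $b_1>0$ at which the second is strictly smaller.

*Step 4: locating the minimizers.* Let $T_i\to\infty$ and $b^{(i)}\to b$ in $[0,b_1]$. Let $u_i$ minimize $E_{q_i}$, where $q_i=q^0+b^{(i)}p_{T_i}$. Since $E_{q_i}(c_0)=0$, (9) shows that $E_0(u_i)$ is bounded.

For any $\pm1$-valued function $\sigma$, the function $\Pi(\sigma p_T)$ is bounded in $L_2$. It is also uniformly $O(T^{-1/4})$, by Hölder's inequality with exponents $4$ and $4/3$. If $u\in\mathcal E$ and $u-c_0\sigma_\pm\in L_2$, Taylor expansion therefore gives

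$$E_{q_i}\Big(u+\frac b{2c_0}\Pi(\sigma_\pm p_{T_i})\Big)\to E_{q^0}(u)+\frac{b^2I_\pm}2-b^2I_\pm.$$

Hence

$$\limsup E_{q_i}(u_i)\le m(b).\tag{12}$$

For the lower bound, apply Step 1 with $\kappa$ less than half the radii of $\mathcal N_\pm$. We may assume $\sigma_i(T_i\,\cdot)\to\varsigma$ almost everywhere. Put $z_i=\Pi(\sigma_ip_{T_i})$.

We have $\ell(u_i)=2c_0\sigma_iv_i+O(v_i^2)$. Also, $(1-\Pi)v_i$ is a signed sum of boundedly many translates of the fixed $L_2$ function $c_0(1-\Pi)(S-\operatorname{sgn})$. Its inner product with $\sigma_ip_{T_i}$ tends to zero, because $p_T$ is bounded in $L_2$ and tends to zero uniformly. Thus

$$E_{q_i}(u_i)=\int\big[W(u_i)-2c_0bz_iv_i\big]-\int q^0\ell(U_0)+o(1).$$

Near the centers, the first integrand converges to $W(U_j)$. Far from them, it is nonnegative unless $|v_i|\le C|z_i|$. In that case $W(u_i)=(2c_0^2+o(1))v_i^2$, so the integrand is at least $-(1+o(1))b^2z_i^2/2$. By (11),

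$$\liminf E_{q_i}(u_i)\ge E_{q^0}(U_0)+\sum_{j\ge1}E_0(U_j)-b^2I(\varsigma)/2.\tag{13}$$

If some $U_j$ with $j\ge1$ were kinked, the right side would be at least $m_++e_*-b^2I_-/2$. By (10) this exceeds $m(b)$, contradicting (12). So $\varsigma=\pm\sigma_-$ if $U_0$ is kinked, and $\varsigma=\pm\sigma_+$ otherwise.

Comparing (12) with (13) now shows that $U_0$ is the only profile. It minimizes $E_{q^0}$ in its class, kinked or unkinked, and that class attains $m(b)$. Thus $u_i$ eventually lies, up to sign, in the corresponding set $\mathcal N_\pm$.

*Step 5: the tie.* By Step 4 we can fix $T$ so large that, for every $b\in[0,b_1]$, all minimizers of $E_{q^0+bp_T}$ lie in $\mathcal N_+\cup\mathcal N_-$ up to sign. They lie in $\mathcal N_+$ at $b=0$ and in $\mathcal N_-$ at $b=b_1$. Take $T$ large enough also that $b_1|p_T|\le\eta/2$ and that the uniqueness in Step 2 applies.

For each sign, the set of $b$ for which $\mathcal N_\pm$ contains a minimizer is closed, by compactness and Fatou's lemma. These two nonempty sets cover $[0,b_1]$, so they share a point $b$. Take $q^*=q^0+bp_T$. ∎

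### E Localization of the Tie

The kernel of $\Pi$ decays only like $1/|t|$, so copies of the tie in Lemma D.1 could interact strongly enough to break each other. The next lemma removes this interaction to any polynomial order.

**Lemma E.1** *Let $\eta>0$ and $B\ge1$, and let $M\ge2$ be an integer. There are positive constants $\delta,T_0,D_0,c,C$ with the following property. For every measurable $w$ with $|w-1|\le\delta$, there exist $q\in C_c^\infty(-T_0,T_0)$ and $u_\pm\in\mathcal B$ such that:*

*(i) $|q|\le\eta$, $|q'|\le C$ and $|u_\pm-c_0\sigma_\pm|\le C(1+|t|)^{-M}$;*

*(ii) $\int_{-T_0}^{T_0}(\ell(u_+)-\ell(u_-))^2\ge c$;*

*(iii) for both signs, all $D\ge D_0$ and all $U\in\mathcal B$ with $\|U\|_\infty\le D^B$,*

$$\int_{-2D}^{2D}wW_q(U)\ge\int_{-2D}^{2D}wW_q(u_\pm)-CD^{B+1-M}.$$

**Proof.** Take $q^*$ from Lemma D.1 with $\eta/2$ in place of $\eta$. Since $u_-^*$ has a zero and $u_+^*$ does not, we can fix $\psi\in C_c^\infty$ with $\int\psi(\ell(u_+^*)-\ell(u_-^*))=1$. Until the fixed point in Step 3 has been found, constants do not depend on $\delta$, on $w$, or on the length $\Lambda$ chosen below.

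*Step 1: an approximate solution.* Choose $q^1\in C_c^\infty$ within $\delta$ of $q^*$ in both $L_2$ and $L_\infty$. Choose $u_\pm^1\in\mathcal B$ within $\delta$ of $u_\pm^*$ in $L_2$, with $u_+^1-c_0$ and $u_-^1-c_0S$ Schwartz.

The first-order condition is $\Pi W_{q^*}'(u_\pm^*)=0$. So there are Schwartz functions $\zeta_\pm$ with $\Pi\zeta_\pm=0$ that are within $\delta$ of $W_{q^*}'(u_\pm^*)$ in $L_2$. Put $V_\pm=W_{q^1}''(u_\pm^1)-4c_0^2$. For small $\delta$, the forms $\int(4c_0^2+V_\pm)v^2$ are uniformly coercive on $PW$.

Let $\|v\|_\Lambda=\|(t/\Lambda+\mathrm i)^Mv\|$. For Schwartz $v$, this tends to $\|v\|$ as $\Lambda\to\infty$. Take $\Lambda$ so large that

$$\|W_{q^1}'(u_\pm^1)-\zeta_\pm\|_\Lambda\le C\delta,\qquad\|W_{q^1}'(u_\pm^1)\|_\Lambda+\|V_\pm\|_\Lambda+\|\psi\|_\Lambda\le C,\tag{14}$$

$$\sup_{|t|\ge\Lambda}|\ell'(u_\pm^1)-2c_0\sigma_\pm|\le\delta,\qquad\|\ell(u_\pm^1)1_{|t|\ge\Lambda}\|\le\delta.\tag{15}$$

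*Step 2: the linear problem.* Let $\mathcal T$ be the span of $(t/\Lambda)^j\cos t$ and $(t/\Lambda)^j\sin t$ for $0\le j<M$. Write $|\phi|_{\mathcal T}$ for the Euclidean norm of the coefficients of $\phi\in\mathcal T$. With $\beta$ as in Appendix D, a *control* is a function

$$\chi=\beta(t/\Lambda)\phi_1+\beta(-t/\Lambda)\phi_2,\qquad\phi_1,\phi_2\in\mathcal T.$$

For large $\Lambda$, the Riemann–Lebesgue lemma gives

$$\int\beta(\pm t/\Lambda)\phi^2\asymp\Lambda|\phi|_{\mathcal T}^2,\qquad\|\chi\|_\Lambda\asymp\sqrt\Lambda\,(|\phi_1|_{\mathcal T}+|\phi_2|_{\mathcal T}).$$

In particular $\|\chi\|_\infty\le C\|\chi\|_\Lambda$.

Let $\rho_\pm$ be functions with $\varrho=\|\rho_+\|_\Lambda+\|\rho_-\|_\Lambda<\infty$. We claim that there are $v_\pm\in PW$ and a single control $\chi$, all linear in $(\rho_+,\rho_-)$, such that

$$\Pi\big[(4c_0^2+V_\pm)v_\pm-2c_0\sigma_\pm\chi-\rho_\pm\big]=0,\qquad\|v_\pm\|_\Lambda+\|\chi\|_\Lambda\le C\varrho.\tag{16}$$

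For any $\chi$, coercivity determines solutions $v_\pm$ of the equation, with $\|v_\pm\|\le C(\|\chi\|+\varrho)$. The equation reads

$$4c_0^2v_\pm=\Pi y_\pm,\qquad y_\pm=2c_0\sigma_\pm\chi+\rho_\pm-V_\pm v_\pm.$$

Impose on the $4M$ coefficients of $\chi$ the $4M$ linear conditions $\int y_\pm\phi=0$ for $\phi\in\mathcal T$. By Cauchy–Schwarz and (14),

$$\Big|\int\rho_\pm\phi\Big|\le C\sqrt\Lambda\,\varrho\,|\phi|_{\mathcal T},\qquad\Big|\int V_\pm v_\pm\phi\Big|\le C\|v_\pm\|\,|\phi|_{\mathcal T}.$$

The control term in $y_++y_-$ is $4c_0\beta(t/\Lambda)\phi_1$, and in $y_+-y_-$ it is $4c_0\beta(-t/\Lambda)\phi_2$. Test the sum with $\phi_1$ and the difference with $\phi_2$. Any solution of the conditions then satisfies

$$\|\chi\|_\Lambda\le C\varrho+C\Lambda^{-1/2}\|\chi\|_\Lambda.$$

For large $\Lambda$, the square system is therefore injective. Hence it is solvable, and $\|\chi\|_\Lambda\le C\varrho$. Since $\|v_\pm\|_\infty\le\|v_\pm\|$, we also have $\|y_\pm\|_\Lambda\le C\varrho$.

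The conditions say that the Fourier transform of $y_\pm$, which lies in $H^M$, vanishes at $-1$ and $1$ together with its first $M-1$ derivatives. Cutting it off outside $[-1,1]$ thus commutes with differentiation up to order $M$. Equivalently,

$$(t/\Lambda+\mathrm i)^M\,\Pi y_\pm=\Pi\big[(t/\Lambda+\mathrm i)^My_\pm\big].$$

This proves (16).

*Step 3: the nonlinear problem.* Let $X=(v_+,v_-,\chi,b)$, with $v_\pm\in PW$, $\chi$ a control and $b\in\mathbb R$. Give $X$ the norm $\|v_+\|_\Lambda+\|v_-\|_\Lambda+\|\chi\|_\Lambda+|b|$. Put $u_\pm=u_\pm^1+v_\pm$ and $q=q^1+\chi+b\psi$, and define

$$R_\pm(X)=(4c_0^2+V_\pm)v_\pm-2c_0\sigma_\pm\chi-b\psi\ell'(u_\pm^1)-wW_q'(u_\pm)+\zeta_\pm,$$

$$R_0(X)=b+\int w\big[W_q(u_+)-W_q(u_-)\big].$$

By (14) and the tie in Lemma D.1, $\|R_\pm(0)\|_\Lambda+|R_0(0)|\le C\delta$.

For $\|X\|\le1$, the derivatives of these maps have norm $O(\delta+\|X\|)$. For $R_\pm$, the increments of $v_\pm$, $\chi$ and $b\psi$ are multiplied respectively by

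$$W_{q^1}''(u_\pm^1)-wW_q''(u_\pm),\qquad w\ell'(u_\pm)-2c_0\sigma_\pm,\qquad w\ell'(u_\pm)-\ell'(u_\pm^1).$$

These are uniformly of that order on the relevant supports, by (15). For $R_0$, use $\Pi\zeta_\pm=0$, (14), (15) and the choice of $\psi$. Its partial derivatives are bounded by

$$\|wW_q'(u_\pm)-\zeta_\pm\|,\qquad C\|(\ell(u_+)-\ell(u_-))1_{|t|\ge\Lambda}\|,\qquad\Big|1-\int w\psi(\ell(u_+)-\ell(u_-))\Big|,$$

and each of these is $O(\delta+\|X\|)$.

Map $X$ to $X'$ as follows. Set $b'=R_0(X)$, and let $(v_\pm',\chi')$ solve (16) with $\rho_\pm=b'\psi\ell'(u_\pm^1)+R_\pm(X)$. For a suitable $C_1$ and small $\delta$, this map is a contraction of the ball of radius $C_1\delta$. At its fixed point,

$$\Pi\big[wW_q'(u_\pm)\big]=0,\qquad\int wW_q(u_+)=\int wW_q(u_-)=:e.\tag{17}$$

Moreover $q-q^*$ and $u_\pm-u_\pm^*$ are $O(\delta)$ in $L_2$ and $L_\infty$, and $e=\min E_{q^*}+O(\delta)$.

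The functions $(t/\Lambda+\mathrm i)^Mv_\pm$ are band-limited and bounded in $L_2$, hence uniformly bounded. This gives (i), with constants that now depend on $\delta$ and $\Lambda$ but not on $w$. Part (ii) follows from $\int\psi(\ell(u_+)-\ell(u_-))\ge1/2$.

*Step 4: two facts about $q^*$.*

(a) *For each $\kappa>0$ there is $\delta_1>0$ such that the following holds for large $D$. If $U\in\mathcal B$, $\|U\|_\infty\le D^B$ and $\int_{-2D}^{2D}W_{q^*}(U)\le\min E_{q^*}+\delta_1$, then on $[-D,D]$ the function $U$ is uniformly within $\kappa$ of one of the four minimizers.*

Suppose not, and take counterexamples $U_i$ with $D_i\to\infty$ and $\delta_1\to0$. By (9), $\int_{-2D_i}^{2D_i}W(U_i)$ is bounded. The identity $U_i=\mathsf k*U_i$ then bounds $U_i$ and $U_i'$ on $[-3D_i/2,3D_i/2]$, because the tails of $\mathsf k$ absorb the polynomial bound outside the window.

Let $U$ be a local uniform limit. Integrals against Schwartz functions converge for the same reason, so $U\in\mathcal B$. Since $q^*\in L_2$, the terms $\int_{-2D_i}^{2D_i}q^*\ell(U_i)$ converge to $\int q^*\ell(U)$. Fatou's lemma shows that $U$ is a minimizer and that $\int_{-2D_i}^{2D_i}W(U_i)\to\int W(U)$.

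So the integral of $W(U_i)$ over the part of the window outside a large fixed interval is small. There $|U_i|$ is uniformly close to $c_0$ as far as $\pm D_i$, and $U_i$ keeps its sign on each side. This is a contradiction.

(b) *There is $c_1>0$ such that, for every $B'$ and all large $D$,*

$$\int_{-D}^DW_{q^*}''(u_\pm^*)v^2\ge c_1\int_{-D}^Dv^2$$

*whenever $v\in\mathcal B$ and $\|v\|_\infty\le D^{B'}\|v\|_{L_2[-D,D]}$.*

Normalize $\int_{-D}^Dv^2=1$ and let $D\to\infty$. As in (a), a subsequence converges locally uniformly to some $v_\infty\in PW$ with $\|v_\infty\|\le1$. Since $W_{q^*}''(u_\pm^*)\to4c_0^2$ at infinity, the left side tends to

$$4c_0^2(1-\|v_\infty\|^2)+\int W_{q^*}''(u_\pm^*)v_\infty^2.$$

Nondegeneracy bounds this below by a positive constant independent of $B'$.

*Step 5: proof of (iii).* Choose $\kappa$ small relative to $c_1$, and then $\delta$ small relative to $\kappa$ and $\delta_1$. For $D>T_0$ we have $\int_{-2D}^{2D}wW_q(u_\pm)\le e$. So we may assume $\int_{-2D}^{2D}wW_q(U)\le e$.

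As in (9), $\int_{-2D}^{2D}W(U)$ is then bounded independently of $\delta$. Hence $\int_{-2D}^{2D}W_{q^*}(U)\le\min E_{q^*}+O(\delta)$. By (a), after replacing $U$ by $-U$ if necessary, there is $u\in\{u_+,u_-\}$ such that $v=U-u$ satisfies $|v|\le2\kappa$ on $[-D,D]$.

Put $\xi=wW_q'(u)$. By (i) and (17), $|\xi|\le C(1+|t|)^{-M}$ and $\xi\perp PW$. Every $v\in\mathcal B$ is the bounded pointwise limit, as $\lambda\downarrow0$, of the functions $v((1-\lambda)t)\sin(\lambda t)/(\lambda t)\in PW$. Therefore $\int\xi v=0$, and $|\int_{-D}^D\xi v|\le CD^{B+1-M}$.

Expand $\int_{-D}^DwW_q(u+v)$ to second order. The remainder is at least

$$\tfrac12\int_{-D}^D\big(W_{q^*}''(u^*)-c_1\big)v^2,$$

where $u^*$ is the minimizer corresponding to $u$. This is nonnegative by (b) if $\|v\|_{L_2[-D,D]}\ge D^{-M}$, and it is $O(D^{-2M})$ otherwise.

Finally, $W_q\ge0$ for $|t|>D$, and $\int_{|t|>D}wW_q(u)=O(D^{1-2M})$. Hence $\int_{-2D}^{2D}wW_q(U)\ge e-CD^{B+1-M}$. ∎

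### F Proof of Lemma 3.4

Let $\lambda=h^0(1)^2+\epsilon$. Replace $(u,h,\epsilon,\mu)$ by $(u/\sqrt\lambda,\,h/\sqrt\lambda,\,\epsilon/\lambda,\,\lambda\mu)$. This changes no density, so we may assume $h^0=c_0$ near $x=1$. With $x=\cos\theta$, write $d\mu=\omega(\theta)d\theta$. The function $\omega$ is $\sin\theta$ times a smooth positive function.

*Step 1: the windows.* Put $k=K-1$ and $D=K^d$. Inside $[K^{-s},2K^{-s}]$ place $N\asymp K^{1-s-d}$ disjoint windows

$$J_j=\{\theta:|t_j|<2D\},\qquad t_j=k(\theta-\theta_j),\qquad\theta_1<\dots<\theta_N.$$

Let $w_j(t)=\omega(\theta_j+t/k)/\omega(\theta_j)$ for $|t|<2D$, and $w_j=1$ elsewhere. Since $D=o(K^{1-s})$, we have $\max_j\|w_j-1\|_\infty\to0$.

Apply Lemma E.1 to each $w_j$, with $\eta$ small, $B=1+1/d$, and $M$ so large that $KD^{B+1-M}\le K^{-A}$. Denote the results by $q_j$ and $u_{j,\pm}$.

Fix a nonzero smooth $\psi\ge0$ on $[-1,1]$ that vanishes near $x=1$. For a small $b$, to be chosen, put

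$$h^b=h^0+b\psi,\qquad F=(h^b)^2+\epsilon+\sum_jq_j(t_j).$$

For $\varsigma\in\{-1,1\}^N$, let $\bar u_\varsigma$ equal $|u_{j,\varsigma_j}(t_j)|$ on $J_j$, and $h^b$ outside the windows.

*Step 2: near optimality.* Define

$$\mathcal I(u)=\int\big[u^2+\epsilon-1-F\ell(u)\big]d\mu.$$

Outside the windows, $\bar u_\varsigma$ minimizes the integrand pointwise. For $u\in\mathcal U_K$, the window $J_j$ contributes

$$k^{-1}\omega(\theta_j)\int_{-2D}^{2D}w_jW_{q_j}(U),\qquad U(t)=u(\cos(\theta_j+t/k)).$$

Here $U\in\mathcal B$ and $\|U\|_\infty\le CK\le D^B$. Lemma E.1(iii) gives

$$\mathcal I(u)\ge\mathcal I(\bar u_\varsigma)-CK^{-A}\qquad\text{for all }u\in\mathcal U_K\text{ and all }\varsigma.\tag{18}$$

*Step 3: polynomials.* Put $\varepsilon_j=\prod_{i>j}\varsigma_i$ and $y_j=u_{j,\varsigma_j}-c_0$. By Lemma E.1(i) and telescoping,

$$\Big|h^b+\sum_j\varepsilon_jy_j(t_j)\Big|=\bar u_\varsigma+O(ND^{-M}).$$

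The function

$$\theta\mapsto y_j(k(\theta-\theta_j))+y_j(-k(\theta+\theta_j))-y_j(-\infty)$$

is even and integrable on $\mathbb R$, with spectrum in $[-k,k]$. Its $2\pi$-periodization is thus a cosine polynomial of degree at most $k$. On $[0,\pi]$ this polynomial differs from $y_j(t_j)$ by $O(D^{-M})$.

By Jackson's theorem, $h^b$ is within $O(K^{-A})$ of $\mathcal P_K$. Hence there are $\tilde u_\varsigma\in\mathcal P_K$ with

$$\big\||\tilde u_\varsigma|-\bar u_\varsigma\big\|_\infty\le CK^{-A}.\tag{19}$$

*Step 4: total mass.* We have

$$\int\bar u_\varsigma^2\,d\mu=\int(h^b)^2d\mu+\sum_ja_{j,\varsigma_j},$$

where the numbers $a_{j,\pm}=O(K^{-1-s})$ do not depend on $b$.

Form $m\asymp N/\ln K$ groups of $\lceil(A+1)\log_2K\rceil$ windows each, and set $\varsigma_j=1$ in any leftover windows. Each group has at least $K^{A+1}$ sign patterns. By the pigeonhole principle, two distinct patterns have sums $\sum a_{j,\varsigma_j}$ that differ by $O(K^{-A-1})$. Keep these two in each group, and index the resulting $2^m$ vectors as $\varsigma(z)$, $z\in\{-1,1\}^m$.

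Since $\int h^0\psi\,d\mu>0$, we can choose $b=O(NK^{-1-s})$ so that $\int(\bar u_{\varsigma(z)}^2+\epsilon)d\mu=1$ for one $z$. The equality then holds up to $O(K^{-A})$ for every $z$. Rescaling $\tilde u_{\varsigma(z)}$ gives $u_z\in\mathcal U_K$, and (19) remains valid.

*Step 5: the density.* Let $Z=\int F\,d\mu=1+o(1)$ and $h=(F/Z-\epsilon)^{1/2}$. For small $\eta$, this function is positive and smooth.

The function $h_1=\{((h^b)^2+\epsilon)/Z-\epsilon\}^{1/2}$ tends to $h^0$ in $C^1$. The difference $h-h_1$ is $O(\eta)$ and has $\theta$-derivative $O(K)$. It is supported on a set of $x$-measure $O(NK^{-1-s})$. By (4),

$$\|h-h_1\|_{(s)}^2\le CK^{2s}NK^{-1-s}\le CK^{-d}\to0.$$

So $h\in O$ when $\eta$ is small and $K$ is large.

On $\mathcal U_K$, $\mathcal I(u)$ equals a constant minus $Z\,PL_u$. Thus (18) and (19) give (iii).

Let $\Delta_i$ be half the change in $\ell(\bar u_{\varsigma(z)})$ when $z_i$ goes from $-1$ to $1$. It is bounded and is carried by the windows of group $i$. Let $\bar L$ be the average over $z$ of $\ell(\bar u_{\varsigma(z)})-\ell(h)$. Then (19) gives (ii).

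The two patterns of a group differ in some window, so Lemma E.1(ii) gives $P\Delta_i^2\ge cK^{-1-s}$. The windows have total probability $o(1)$, so $(P\Delta_i)^2=o(P\Delta_i^2)$. This proves (i). ∎
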